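# A Short Proof of the On-Device Public-Private Clustering Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Epasto, Esfandiari and Mirrokni showed that a device with $|E_u|$ private contacts can compute an $O(\alpha|E_u|)$-approximate $k$-clustering of the items visible to it, using messages of size $\tilde O(k)$. Their theorem assumes an offline $\alpha$-approximation algorithm for weighted metric clustering, and its proof imports a theorem on composable core-sets. We give a short, self-contained proof under the same assumption. The core-set comes from one deterministic greedy rule, analyzed by the pigeonhole principle and the triangle inequality. The argument covers every norm $\rho\in[1,\infty]$ at once and gives the factor $(5\alpha+4)(|E_u|+2)^{1/\rho}$. We also prove their impossibility theorem for devices that cannot talk to each other, without using set disjointness.

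## 1 INTRODUCTION

Suppose that a user wants a summary of the places her friends have visited, but does not want the service to learn who her friends are. The *on-device public-private* model of Epasto, Esfandiari and Mirrokni [7] addresses this situation. A central machine sends every user a short message computed from public data. Each device then combines its own message with those of its private contacts.

We take the main result of [7] to be its clustering theorem (Theorem 8 there). If an offline $\alpha$-approximation is available, then polynomial preprocessing and messages of size $\tilde O(k)$ give user $u$ an $O(\alpha|E_u|)$-approximate $k$-clustering. The proof in [7] invokes the core-set theorem of Bateni et al. [3] and then accounts for duplicated points.

The difficulty lies inside that citation. One has to move a set of points onto $\tilde O(k)$ representatives, at a cost within an *absolute constant* of the optimal $k$-clustering cost. If the $\alpha$-approximation itself chooses the representatives, the usual analysis gives a bound quadratic in $\alpha$. Known ways around this use a sampling analysis, or improve an initial solution obtained from another algorithm.

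We use the following rule instead: *find the smallest ball centered at a remaining point that holds a $1/(2k)$ fraction of the remaining points, collapse that many points to its center, and repeat.* Its analysis is one observation. If this ball has radius more than $\tau$, then no $k$ centers can be within $\tau/2$ of half the remaining points. Applied to the *first* such round, the observation bounds the number of points that are ever moved by more than $\tau$. This tail bound handles all norms together. It needs no probability, no initial solution and no charging across rounds.

Discarding nearby points in rounds is an old idea, and our way of combining sketches is the standard one of Guha et al. [11]. What we contribute is the shorter argument. We also reprove the impossibility result of [7] (Theorem 10 there). We do not revisit its sampling and heavy hitter algorithms.

Section 2 recalls the model. Section 3 contains all proofs, and the clustering theorem is complete by the end of Section 3.3. Section 4 compares the argument with earlier ones, and Section 5 concludes.

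## 2 THE ON-DEVICE PUBLIC-PRIVATE MODEL

**Data.** There is an undirected, unweighted public graph $G=(V,E)$ on $n$ users. User $u$ has a set $V_u$ of private contacts. These form a star $G_u$ with center $u$ and edge set $E_u$. She also has public items $S_u^P$ and private items $S_u^V$. Let $s\ge2$ be an upper bound on the number of distinct public items. The notation $\tilde O$ hides factors polylogarithmic in the input size.

**Communication.** The central machine sees only $G$ and the public items, and it sends one message $\sigma_u$ to each user $u$. The device of $u$ obtains $\sigma_v$ from each $v\in V_u$ and then computes its output locally. Nothing is sent back to the central machine. In the *no-inter-communication* model, the device receives only $\sigma_u$.

**Visible items.** Fix an integer $d\ge1$. User $u$ sees her private items and the public items of all users within distance $d$ of her in $G\cup G_u$. Call this set $S_u^d$. Let $P_v^j$ be the set of public items of the users within distance $j$ of $v$ in $G$. A shortest path from $u$ can use a private edge only as its first edge, so

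$$S_u^d=S_u^V\cup P_u^d\cup\bigcup_{v\in V_u}P_v^{d-1}.\tag{1}$$

The sets on the right may overlap.

## 3 RESULTS FOR THE ON-DEVICE MODEL

### 3.1 The problem

Items are points of an arbitrary metric space. We count storing a point and evaluating a distance as unit cost. Fix $k\ge1$ and $\rho\in[1,\infty]$, and write $\|\cdot\|$ for the $\ell_\rho$ norm. A *solution* is a nonempty set $R$ of at most $k$ points of the space. For a finite multiset $A$, let

$$\operatorname{cost}(A,R)=\big\|(\operatorname{dist}(x,R))_{x\in A}\big\|.$$

The values $\rho=1,2,\infty$ give $k$-median, $k$-means and $k$-center. User $u$ wants to minimize $\operatorname{cost}(S_u^d,R)$.

As in [7], we assume a polynomial-time, linear-space algorithm *Alg* that takes points with integer multiplicities. On input $A$ it returns a solution $R$ with $\operatorname{cost}(A,R)\le\alpha\operatorname{cost}(A,R^*)$ for every solution $R^*$. Let $f(\ell)$ be its running time on $\ell$ weighted points.

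An algorithm that competes only with centers chosen among its input points also qualifies, with $2\alpha$ in place of $\alpha$. Indeed, moving each center to its nearest input point at most doubles the distance from any input point to that center.

### 3.2 The sketch

> **Algorithm 1:** $sketch(A)$.
>
> 1. Set $X:=A$.
> 2. **while** $X\neq\emptyset$ **do** the following *round*:
> 3. &emsp;Let $g:=\lceil |X|/(2k)\rceil$. For $x\in X$, let $r(x)$ be the least radius of a closed ball centered at $x$ that contains at least $g$ points of $X$.
> 4. &emsp;Choose $c\in X$ minimizing $r(c)$. We call $r(c)$ the *radius* of the round.
> 5. &emsp;Delete from $X$ the $g$ points nearest to $c$, and set $\varphi(x):=c$ for each of them.
> 6. &emsp;Output $c$ with weight $g$.

Ties are broken arbitrarily. The output represents the multiset $(\varphi(x))_{x\in A}$, and we say that $x$ is *moved* by $\operatorname{dist}(x,\varphi(x))$.

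**Lemma 1.** *For a finite nonempty set $A$, Algorithm 1 outputs at most $1+2k\ln|A|$ weighted points in time $O(k|A|^2)$. For every solution $R$ and every $\rho\in[1,\infty]$,*

$$\big\|(\operatorname{dist}(x,\varphi(x)))_{x\in A}\big\|\le4\operatorname{cost}(A,R).$$

*Proof.* Each round multiplies $|X|$ by at most $1-1/(2k)$. So there are at most $1+2k\ln|A|$ rounds, and the values of $|X|$ sum to at most $2k|A|$. A round takes time $O(|X|^2)$ using linear-time selection.

We claim that for every $\tau\ge0$,

$$\#\{x\in A:\operatorname{dist}(x,\varphi(x))>\tau\}\ \le\ 2\,\#\{x\in A:\operatorname{dist}(x,R)>\tau/2\}.\tag{2}$$

If no round has radius greater than $\tau$, the left side is zero. Otherwise, let $X$ be the remaining set at the start of the first such round. Every point moved by more than $\tau$ lies in $X$.

A closed ball of radius $\tau/2$ contains fewer than $|X|/(2k)$ points of $X$. If not, it would contain at least $g$ points at pairwise distance at most $\tau$, and each of them would have $r(x)\le\tau$. The balls of radius $\tau/2$ around the at most $k$ points of $R$ therefore miss more than half of $X$. This proves (2).

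For finite $\rho$, multiply (2) by $\rho\tau^{\rho-1}$ and integrate over $\tau\ge0$ to get

$$\sum_{x\in A}\operatorname{dist}(x,\varphi(x))^\rho\le2\sum_{x\in A}\big(2\operatorname{dist}(x,R)\big)^\rho.$$

Take $\rho$-th roots and use $2^{1+1/\rho}\le4$. The case $\rho=\infty$ follows in the limit. ∎

### 3.3 k-clustering

We follow the protocol of [7], with Algorithm 1 supplying the core-sets. The sketch of the empty set is empty.

> **Algorithm 2:** On-device $k$-clustering.
>
> 1. **Central machine.** For each user $v$, collect $P_v^{d-1}$ and $P_v^d$ by breadth-first search, and send $\sigma_v:=(sketch(P_v^{d-1}),\,sketch(P_v^d))$.
> 2. **Device of $u$.** Form the multiset consisting of $S_u^V$, $sketch(P_u^d)$, and $sketch(P_v^{d-1})$ for all $v\in V_u$. Run *Alg* on it and output the result.

**Theorem 2.** *Let $\rho\in[1,\infty]$ and let Alg be as in Section 3.1. Algorithm 2 gives every user $u$ a*

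$$(5\alpha+4)\,(|E_u|+2)^{1/\rho}$$

*approximation to the optimal $k$-clustering of $S_u^d$. Preprocessing is deterministic and takes polynomial time. Each message has $O(k\log s)$ weighted points. A query makes one call to Alg, on $|S_u^V|+O((|E_u|+1)k\log s)$ weighted points.*

*Proof.* The resource bounds follow from Lemma 1. Let $A_1,\dots,A_t$ be the $t=|E_u|+2$ sets on the right of (1). Let $\varphi_i$ be the map used to sketch $A_i$, taking the identity for $S_u^V$. For a solution $R$, define three vectors indexed by the pairs $(i,x)$ with $x\in A_i$:

$$a(R)_{i,x}=\operatorname{dist}(x,R),\qquad b(R)_{i,x}=\operatorname{dist}(\varphi_i(x),R),\qquad e_{i,x}=\operatorname{dist}(x,\varphi_i(x)).$$

Then $\|b(R)\|$ is the cost of $R$ on the input of *Alg*. The triangle inequality gives $|a(R)-b(R)|\le e$ in each coordinate, and Lemma 1 applied to each block gives $\|e\|\le4\|a(R)\|$. Hence, for the output $R$ and any solution $R^*$,

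$$
\begin{aligned}
\|a(R)\|&\le\|b(R)\|+\|e\|\le\alpha\|b(R^*)\|+\|e\|\\
&\le\alpha\|a(R^*)\|+(\alpha+1)\|e\|\le(5\alpha+4)\|a(R^*)\|.
\end{aligned}
$$

Every point of $S_u^d$ belongs to between $1$ and $t$ of the sets $A_i$. So $\operatorname{cost}(S_u^d,R)\le\|a(R)\|$ and $\|a(R^*)\|\le t^{1/\rho}\operatorname{cost}(S_u^d,R^*)$. ∎

For $|E_u|\ge1$ the factor is at most $27\alpha|E_u|$, and for $|E_u|=0$ it is $O(\alpha)$. This proves Theorem 8 of [7]. The factor is $O(\alpha\sqrt{|E_u|+1})$ for $k$-means and $O(\alpha)$ for $k$-center. The messages do not depend on $\rho$, so each device may choose its own norm.

#### 3.3.1 Faster preprocessing

Theorem 8 of [7] asks only for polynomial preprocessing. It is followed by an explicit bound, in which sketching a set of $\ell$ points is charged $\tilde O(f(\ell))$. A small change to our sketch meets this bound whenever $f(\ell)=\Omega(k\ell)$ for $\ell>2k$. (Smaller sets are their own sketches.) For constant-factor $k$-median in general metrics, that much time is necessary [14].

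**Lemma 3.** *Let $0<\delta<1$ and $q=\lceil4\ln(2n(1+2k\ln s)/\delta)\rceil$. In line 4 of Algorithm 1, minimize over only $q$ independent uniform samples from $X$. Then sketching $A$ takes time $O(qk|A|)$, with the same size bound. With probability at least $1-\delta$, the guarantee of Theorem 2 holds for all users with $9\alpha+8$ in place of $5\alpha+4$.*

*Proof.* A round now takes time $O(q|X|)$, which gives the time bound. Call a round *good* if fewer than $|X|/4$ points of $X$ have $r(x)<r(c)$. This happens whenever a sample is among the $\lceil|X|/4\rceil$ points with smallest $r$. So a round fails to be good with probability at most $(3/4)^q\le e^{-q/4}$. There are at most $2n(1+2k\ln s)$ rounds in total, so all are good with probability at least $1-\delta$.

Assume this, and consider again the first round of radius greater than $\tau$ and the balls of radius $\tau/2$ around $R$. Call a ball *heavy* if it contains at least $|X|/(2k)$ points of $X$. Points of $X$ in heavy balls have $r(x)\le\tau<r(c)$, so there are fewer than $|X|/4$ of them. The other balls together contain fewer than $|X|/2$ points of $X$.

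Thus more than a quarter of $X$ is missed, and (2) holds with $4$ in place of the leading $2$. The constant in Lemma 1 becomes $8$, and the final factor becomes $\alpha+8(\alpha+1)$. ∎

### 3.4 Hardness without communication between devices

The lower bounds below concern the graph $G\cup G_u$, the user $u$, and a fixed, publicly known node $v$. Protocols may use shared randomness and must succeed with probability at least $2/3$ on every input. A $\gamma$-approximation of $y$ is a value in $[y,\gamma y]$. Two-sided estimates reduce to this form by rescaling.

**Theorem 4.** *Let $n\ge4$. In the no-inter-communication model, the message $\sigma_u$ needs*

1. *$\Omega(n)$ bits to decide whether $u$ is connected to $v$;*
2. *$\Omega(n)$ bits to approximate the distance from $u$ to $v$ within any finite factor, or within the factor $n/4$ if $G\cup G_u$ is promised to be connected;*
3. *$\Omega(n/\gamma)$ bits to $\gamma$-approximate the number of connected components, for $1\le\gamma\le n-2$.*

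Constant $\gamma$ gives Theorem 10 of [7]. We use only the one-way bound for indexing [13], whose standard entropy proof [2] we include.

**Lemma 5.** *Let $z$ be uniform in $\{0,1\}^b$, let $\omega$ be randomness independent of $z$, and let $\sigma$ be a $B$-bit function of $(z,\omega)$. If each $z_i$ can be guessed from $(\sigma,\omega)$ with probability at least $2/3$, then $B\ge0.08\,b$.*

*Proof.* Let $h$ be the binary entropy function. Subadditivity of entropy and Fano's inequality give

$$b-B\le H(z\mid\sigma,\omega)\le\sum_iH(z_i\mid\sigma,\omega)\le b\,h(1/3)\le0.92\,b.\qquad∎$$

*Proof of Theorem 4.* Given $L\ge1$, form $b=\lfloor(n-2)/L\rfloor$ disjoint blocks $W_1,\dots,W_b$, each of $L$ nodes other than $u$ and $v$. For $z\in\{0,1\}^b$, the public graph joins $v$ to all nodes of $W_j$ whenever $z_j=1$, and has no other edges. Consider two private stars for each index $i$.

- Take $L=1$ and $V_u=W_i$. The distance from $u$ to $v$ is $2$ if $z_i=1$, and is infinite otherwise.
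- Take $L=\lfloor\gamma\rfloor$ and $V_u=V\setminus(W_i\cup\{u\})$. The number of components is $1$ if $z_i=1$, and is $L+1>\gamma$ otherwise.

For the connected version of item 2, use the first star with only $b=\lfloor(n-2)/2\rfloor$ singleton blocks. Arrange the $n-2-b$ unused nodes in a public path hanging from $v$, and attach $W_j$ to its far end whenever $z_j=0$. The distance is now $2$ if $z_i=1$, and is $n-b>n/2$ otherwise.

In each case a correct answer determines $z_i$. The message $\sigma_u$ does not depend on $i$, and the device's local input does not depend on $z$. So every $z_i$ can be guessed from the same message, and Lemma 5 applies. ∎

## 4 RELATED WORK

**Public-private models.** The centralized model is due to Chierichetti et al. [6]. The on-device model, the decomposition (1), the protocol, and the idea of paying for duplicates through their multiplicity are from [7]. That paper omits the proofs of its lower bounds and states that they use indexing and set disjointness. Our connectivity reduction is the natural one from indexing and may well coincide with theirs. The block construction shows that indexing also suffices for counting components.

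**Combining sketches.** The chain of inequalities in Theorem 2 is the divide-and-conquer argument of Guha et al. [11]. Bateni et al. [3] develop this approach into mapping core-sets, including for balanced clustering. We claim no novelty for this step.

**Removing points in rounds.** The closest predecessor of Lemma 1 is the successive sampling of Mettu and Plaxton [14]. They repeatedly sample centers and discard a constant fraction of the points near the sample. Their analysis compares each round's radius with a quantile of the distances to $k$ centers, as ours does. It establishes the comparison by a weighted balls-and-bins argument. It then builds disjoint sets of points to which different rounds can be charged. In Lemma 1, choosing one smallest ball replaces the first part, and looking at the first round above a threshold replaces the second.

Feldman et al. [8] and Feldman and Langberg [9] give bicriteria algorithms of this kind for more general shapes and several objectives. Greedily capturing $|A|/k$ points with a smallest ball also appears in fair clustering [5], with a different purpose.

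**Other short routes.** Repeatedly adding the center that lowers the cost most has a short analysis for finite $\rho$ [4, 12]. To bound the number of centers independently of the distances, that analysis needs an approximate starting solution. Its output depends on $\rho$, and $k$-center is handled by a separate algorithm, such as that of Gonzalez [10]. Adaptive sampling [1], recently extended to minimum-norm clustering [15], needs a probabilistic analysis. These methods can use fewer centers than ours, but the saving is logarithmic and disappears in a message bound of $\tilde O(k)$.

## 5 CONCLUSIONS

Given the offline algorithm that it assumes, the on-device clustering theorem follows from the counting inequality (2) and the triangle inequality. The only loss that depends on the number of contacts is the factor $(|E_u|+2)^{1/\rho}$, which comes from counting a point once for every set that contains it. It would be interesting to remove this factor for finite $\rho$ with an equally short argument.

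## REFERENCES

[1] A. Aggarwal, A. Deshpande, and R. Kannan. 2009. Adaptive sampling for k-means clustering. In *APPROX-RANDOM*.

[2] A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani. 1999. Dense quantum coding and a lower bound for 1-way quantum automata. In *STOC*.

[3] M. Bateni, A. Bhaskara, S. Lattanzi, and V. Mirrokni. 2014. Distributed balanced clustering via mapping coresets. In *NIPS*. 2591–2599.

[4] C. Boutsidis, E. Liberty, and M. Sviridenko. 2015. Greedy minimization of weakly supermodular set functions. arXiv:1502.06528.

[5] X. Chen, B. Fain, L. Lyu, and K. Munagala. 2019. Proportionally fair clustering. In *ICML*.

[6] F. Chierichetti, A. Epasto, R. Kumar, S. Lattanzi, and V. Mirrokni. 2015. Efficient algorithms for public-private social networks. In *KDD*. 139–148.

[7] A. Epasto, H. Esfandiari, and V. Mirrokni. 2019. On-device algorithms for public-private data with absolute privacy. In *WWW*. doi:10.1145/3308558.3313677.

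[8] D. Feldman, A. Fiat, M. Sharir, and D. Segev. 2007. Bi-criteria linear-time approximations for generalized k-mean/median/center. In *SoCG*.

[9] D. Feldman and M. Langberg. 2011. A unified framework for approximating and clustering data. In *STOC*. arXiv:1106.1379.

[10] T. F. Gonzalez. 1985. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science* 38, 293–306.

[11] S. Guha, N. Mishra, R. Motwani, and L. O'Callaghan. 2000. Clustering data streams. In *FOCS*.

[12] D. Hsu and M. Telgarsky. 2016. Greedy bi-criteria approximations for k-medians and k-means. arXiv:1607.06203.

[13] I. Kremer, N. Nisan, and D. Ron. 1999. On randomized one-round communication complexity. *Computational Complexity* 8, 1, 21–49.

[14] R. R. Mettu and C. G. Plaxton. 2002. Optimal time bounds for approximate clustering. In *UAI*. arXiv:1301.0587.

[15] H. Pulyassary and C. Swamy. 2026. Adaptive sampling for minimum-norm k-clustering. arXiv:2607.12421.
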